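\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Pro}[Thm]{Proposition.}
\newtheorem{Def}[Thm]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Thm]{Remark.}
\newtheorem{Ex}[Thm]{Example.}

\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend}

\begin{document}

\begin{center}
{\bfseries\Large A short proof of the comparison theorem\\[1mm]
for generalized $\psi$-estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of Barczy and P\'ales (2023) that describes when one
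generalized $\psi$-estimator is dominated by another on every sample. The proof consists of one
infimum and one double sum, and it needs no auxiliary result about the estimators. It also shows
that one hypothesis of the theorem, the property $[Z_1]$, can be omitted. The companion comparison
theorem and the equality theorem follow in a few lines, again without this hypothesis.
\end{abstract}

\tableofcontents

\section{Introduction}\label{Sec_intro}

In this paper, we simplify the solution of the comparison problem for generalized
$\psi$-estimators. A $\psi$-estimator in the sense of Huber \cite{Hub64,Hub67} assigns to the
observations $x_1,\ldots,x_n$ a root $t$ of the equation
\[
  \sum_{i=1}^n\psi(x_i,t)=0;
\]
van der Vaart \cite[Chapter 5]{Vaa} gives the statistical background. Barczy and P\'ales
\cite{BP_exist} replaced the root by a point where the sum changes sign, which makes room for
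discontinuous functions $\psi$. The main result of their paper \cite{BP}, Theorem 3.1 there, gives
three conditions, each equivalent to the estimator generated by $\psi$ never exceeding the one
generated by a second function $\varphi$. The first involves only samples with at most two distinct
values, the second is a cross-product inequality, and the third is an inequality
$\psi(z,t)\leq p(t)\varphi(z,t)$ with a multiplier $p$.

The proof in \cite{BP} passes through the conditions in this order. We take the last two in the
opposite order. The multiplier is read off directly from two-valued samples, and arbitrary samples
are handled by summing the cross-product inequality. In this way the strict mean-type property, on
which the original proof rests, is no longer needed. Neither are its two separately treated
degenerate cases, nor the hypothesis on $\psi$ that is used in them.

The remainder of this section contains the definitions. Section \ref{Sec_hist} describes the earlier
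proofs and what we borrow from them. In Section \ref{Sec_comp}, we prove the comparison theorem
(Theorem \ref{Thm_main}) and deduce its companion (Theorem \ref{Thm_mirror}) and the equality theorem
(Theorem \ref{Thm_eq}). We also observe that the reduction to two-valued samples is valid for all
generalized $\psi$-estimators (Proposition \ref{Pro_T}). Section \ref{Sec_ex} contains two examples
concerning the hypotheses.

We keep the notation of \cite{BP}. The sets of positive integers, real numbers and nonnegative real
numbers are written $\NN$, $\RR$ and $\RR_+$. Everywhere below, $X$ is a nonempty set and
$\Theta\subseteq\RR$ is a nonempty open interval. The sample made of $k$ copies of $x$ and $m$ copies
of $y$ is written $(k\odot x,m\odot y)$. For $\psi:X\times\Theta\to\RR$ and
$\bx=(x_1,\ldots,x_n)\in X^n$, we put $\psi_\bx(t):=\sum_{i=1}^n\psi(x_i,t)$.

\begin{Def}\label{Def_T}
A function $\psi:X\times\Theta\to\RR$ has
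\begin{enumerate}[(i)]
\item \emph{the property $[T]$} if, for every $n\in\NN$ and $\bx\in X^n$, there is a (necessarily
unique) point $\vartheta_{n,\psi}(\bx)\in\Theta$, the \emph{generalized $\psi$-estimator} based on
$\bx$, such that, for $t\in\Theta$,
\begin{equation}\label{T}
  \psi_\bx(t)>0\quad\text{if } t<\vartheta_{n,\psi}(\bx),
  \qquad
  \psi_\bx(t)<0\quad\text{if } t>\vartheta_{n,\psi}(\bx);
\end{equation}
\item \emph{the property $[Z]$} if, in addition, $\psi_\bx(\vartheta_{n,\psi}(\bx))=0$ for every
$n\in\NN$ and $\bx\in X^n$.
\end{enumerate}
The corresponding classes are $\Psi[T](X,\Theta)$ and $\Psi[Z](X,\Theta)$. A member of
$\Psi[T](X,\Theta)$ has \emph{the property $[Z_1]$} if the equality in (ii) holds for $n=1$.
\end{Def}

The standing requirement of \cite{BP} that each $\psi(x,\cdot)$ take a positive value and later a
negative one follows from \eqref{T}, because $\Theta$ is open. Directly from the definition, every
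$\varphi\in\Psi[Z](X,\Theta)$ satisfies
\begin{equation}\label{Z}
  \varphi_\bx(t)<0\quad\Longrightarrow\quad\vartheta_{n,\varphi}(\bx)<t.
\end{equation}
Finally, for $\varphi\in\Psi[T](X,\Theta)$, let
\[
  \Theta_\varphi:=\big\{t\in\Theta:\ \vartheta_{1,\varphi}(x)<t<\vartheta_{1,\varphi}(y)
  \text{ for some } x,y\in X\big\}.
\]

\section{Historical notes about the proofs of comparison theorems}\label{Sec_hist}

When $X=\Theta$ and the estimator based on a single observation is that observation, one is dealing
with means. Comparison theorems for deviation and quasideviation means go back to Dar\'oczy
\cite{Dar}, Dar\'oczy and P\'ales \cite{DarPal}, and P\'ales \cite{Pal}. For the more recent papers
discussed below, all numbers and descriptions refer to the arXiv versions.

Barczy and P\'ales \cite[Theorem 3.1]{BP} proved Theorem \ref{Thm_main} under the further assumption
that $\psi$ has the property $[Z_1]$, and theirs is the only earlier proof of all four equivalences
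that we know of. It follows the cycle
(i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i). We take from it the formula
for the multiplier as an infimum of quotients, and the approximation of a real number by ratios of
multiplicities.

Later, Barczy and P\'ales \cite[Theorem 3.2 and Remark 3.3]{BP_det} obtained the equivalence of (i)
and (ii) in their study of determining classes. There both functions have the property $[T]$, and
$\psi$ also has the property $[W_2]$, that is, weighted sums of two of the functions $\psi(x,\cdot)$
have a point of sign change for all nonnegative real weights that are not both zero.
Proposition \ref{Pro_T} shows that $[W_2]$ is not needed for this equivalence.

P\'ales and Pasteczka \cite[Theorem 3.5]{PalPas} treated the special functions $f(x)-f(t)$ with $f$
strictly increasing, but possibly discontinuous. They too go from the cross-product inequality to the
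multiplier, and from the multiplier to arbitrary samples. In the last step they work at continuity
points to the right of the mean, rather than at the mean itself. Our choice of a non-exceptional
point between two estimators is the same device; compare also Barczy and P\'ales
\cite[proof of Theorem 2.4]{BP_basic}.

Summing a two-point inequality over pairs of indices is a classical method, familiar from Chebyshev's
sum inequality (see Hardy, Littlewood and P\'olya \cite[Section 2.17]{HLP}). An integral version is
used for another purpose by Barczy and P\'ales \cite[proof of Theorem 3.1]{BP_exist}. A pairwise
condition of the same kind as \eqref{cross} also governs sums of single crossing functions in Quah and
Strulovici \cite{QuaStr}. Thus the individual devices are known. The contribution of this paper is
the shorter route through the four conditions, together with the weaker hypotheses that it permits.

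\section{Comparison and equality of generalized $\psi$-estimators}\label{Sec_comp}

We begin with the main theorem. Its four assertions are those of \cite[Theorem 3.1]{BP}, but $\psi$ is
not required to have the property $[Z_1]$.

\begin{Thm}\label{Thm_main}
For $\psi\in\Psi[T](X,\Theta)$ and $\varphi\in\Psi[Z](X,\Theta)$, the four assertions below are
equivalent.
\begin{enumerate}[(i)]
\item $\vartheta_{n,\psi}(\bx)\leq\vartheta_{n,\varphi}(\bx)$ whenever $n\in\NN$ and $\bx\in X^n$.
\item $\vartheta_{k+m,\psi}(k\odot x,m\odot y)\leq\vartheta_{k+m,\varphi}(k\odot x,m\odot y)$ whenever
$k,m\in\NN$ and $x,y\in X$.
\item $\vartheta_{1,\psi}\leq\vartheta_{1,\varphi}$ on $X$, and
\begin{equation}\label{cross}
  \psi(x,t)\varphi(y,t)\leq\psi(y,t)\varphi(x,t)
\end{equation}
whenever $x,y\in X$ and $\vartheta_{1,\varphi}(x)<t<\vartheta_{1,\varphi}(y)$.
\item $\vartheta_{1,\psi}\leq\vartheta_{1,\varphi}$ on $X$, and some function
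$p:\Theta_\varphi\to\RR_+$ satisfies
\begin{equation}\label{mult}
  \psi(z,t)\leq p(t)\varphi(z,t),\qquad z\in X,\ t\in\Theta_\varphi.
\end{equation}
\end{enumerate}
\end{Thm}

\begin{proof}
Assertion (ii) is a special case of (i).

(ii)$\Rightarrow$(iv).
Doubling a function does not change its sign, so the sample $(x,x)$ gives
$\vartheta_{1,\psi}(x)\leq\vartheta_{1,\varphi}(x)$. Fix $t\in\Theta_\varphi$, and write
$u:=\psi(\cdot,t)$ and $v:=\varphi(\cdot,t)$. Applying \eqref{Z}, (ii) and \eqref{T} in turn, we get,
for $x,z\in X$ and $k,m\in\NN$,
\begin{equation}\label{key}
  kv(x)+mv(z)<0\quad\Longrightarrow\quad ku(x)+mu(z)<0.
\end{equation}
The set $N:=\{x\in X: v(x)<0\}$ is nonempty since $t\in\Theta_\varphi$, and $u<0$ on $N$ by
\eqref{key} with $z=x$. Hence
\[
  p(t):=\inf_{x\in N}\frac{u(x)}{v(x)}
\]
belongs to $\RR_+$, and \eqref{mult} holds for $z\in N$ by this definition. If $z\notin N$ and
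$x\in N$, then the premise of \eqref{key} holds as soon as $k/m$ exceeds the nonnegative number
$-v(z)/v(x)$. Dividing the conclusion by $m$ and letting $k/m$ decrease to this number, we obtain
\[
  u(z)\leq\frac{u(x)}{v(x)}\,v(z).
\]
Since $v(z)\geq0$, taking the infimum over $x\in N$ gives \eqref{mult}.

(iv)$\Rightarrow$(iii).
If $\vartheta_{1,\varphi}(x)<t<\vartheta_{1,\varphi}(y)$, then $t\in\Theta_\varphi$ and
$\varphi(x,t)<0<\varphi(y,t)$, so \eqref{mult} yields
\[
  \psi(x,t)\varphi(y,t)\leq p(t)\varphi(x,t)\varphi(y,t)\leq\psi(y,t)\varphi(x,t).
\]

(iii)$\Rightarrow$(i).
Suppose that $\vartheta_{n,\varphi}(\bx)<\vartheta_{n,\psi}(\bx)$. Choose $t$ strictly between these
numbers and different from $\vartheta_{1,\varphi}(x_1),\ldots,\vartheta_{1,\varphi}(x_n)$. With
$u_i:=\psi(x_i,t)$ and $v_i:=\varphi(x_i,t)$, we have $\sum_{j=1}^n v_j<0<\sum_{j=1}^n u_j$ by
\eqref{T}. Let $A:=\{i:\vartheta_{1,\varphi}(x_i)<t\}$. For $j\notin A$ we have
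$t<\vartheta_{1,\varphi}(x_j)$ and thus $v_j>0$, so $A$ is nonempty. For $i\in A$ we have $v_i<0$, and
also $u_i<0$ because $\vartheta_{1,\psi}\leq\vartheta_{1,\varphi}$. Therefore
\[
  0<\sum_{i\in A}u_i\sum_{j=1}^n v_j-\sum_{i\in A}v_i\sum_{j=1}^n u_j
   =\sum_{i\in A}\sum_{j\notin A}(u_iv_j-u_jv_i)\leq0,
\]
where the equality holds because the terms with $j\in A$ cancel, and the last inequality comes from
\eqref{cross}. This contradiction proves (i).
\end{proof}

\medskip
The next remark records exactly which parts of the original argument have disappeared.

\begin{Rem}\label{Rem_main}
(i). In \cite{BP}, assertion (i) is obtained by summing \eqref{mult} at
$t=\vartheta_{n,\varphi}(\bx)$. Since $p$ is defined only on $\Theta_\varphi$, the estimator must first
be located in that set. This takes the strict mean-type property \cite[Proposition 1.4]{BP}, which has
a proof of its own, and a second argument for the samples with
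$\vartheta_{1,\varphi}(x_1)=\dots=\vartheta_{1,\varphi}(x_n)$. The double sum above involves neither
$p$ nor $\Theta_\varphi$, and it treats all samples alike. In particular, the complement of $A$ is
allowed to be empty.

(ii). Inequality \eqref{cross} is not assumed for observations $z$ with $\varphi(z,t)=0$. When
\eqref{mult} is derived from it, as in \cite{BP}, these observations form a separate case, settled
there by the property $[Z_1]$ of $\psi$. Implication \eqref{key} covers them together with those for
which $\varphi(z,t)>0$.

(iii). The property $[Z]$ of $\varphi$ enters our proof only once, in the derivation of \eqref{key}.
\proofend
\end{Rem}

The companion result \cite[Theorem 3.3]{BP}, in which $\psi$ is the function with the property $[Z]$,
is proved there by going through all the steps again. A reflection of the parameter is enough.

\begin{Thm}\label{Thm_mirror}
For $\psi\in\Psi[Z](X,\Theta)$ and $\varphi\in\Psi[T](X,\Theta)$, assertions (i) and (ii) of
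Theorem \ref{Thm_main} and the two assertions below are all equivalent.
\begin{enumerate}
\item[(iii)] $\vartheta_{1,\psi}\leq\vartheta_{1,\varphi}$ on $X$, and \eqref{cross} holds whenever
$x,y\in X$ and $\vartheta_{1,\psi}(x)<t<\vartheta_{1,\psi}(y)$.
\item[(iv)] $\vartheta_{1,\psi}\leq\vartheta_{1,\varphi}$ on $X$, and some function
$q:\Theta_\psi\to\RR_+$ satisfies $q(t)\psi(z,t)\leq\varphi(z,t)$ for $z\in X$ and $t\in\Theta_\psi$.
\end{enumerate}
\end{Thm}

\begin{proof}
For $x\in X$ and $s\in-\Theta$, put $\widetilde\psi(x,s):=-\varphi(x,-s)$ and
$\widetilde\varphi(x,s):=-\psi(x,-s)$. By Definition \ref{Def_T},
$\widetilde\psi\in\Psi[T](X,-\Theta)$ and $\widetilde\varphi\in\Psi[Z](X,-\Theta)$, with
\[
  \vartheta_{n,\widetilde\psi}=-\vartheta_{n,\varphi},\qquad
  \vartheta_{n,\widetilde\varphi}=-\vartheta_{n,\psi},\qquad
  \Theta_{\widetilde\varphi}=-\Theta_\psi.
\]
Apply Theorem \ref{Thm_main} to $(\widetilde\psi,\widetilde\varphi)$ and substitute $s=-t$. Its four
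assertions become the present four, once $x$ and $y$ are interchanged in (iii) and $q(t):=p(-t)$ is
taken in (iv).
\end{proof}

\medskip
The freedom in the choice of $t$ in the proof of Theorem \ref{Thm_main} has a further consequence.

\begin{Pro}\label{Pro_T}
Assertions (i) and (ii) of Theorem \ref{Thm_main} are equivalent for arbitrary
$\psi,\varphi\in\Psi[T](X,\Theta)$.
\end{Pro}

\begin{proof}
Assume (ii). Since (i) concerns one sample at a time, we may suppose that $X$ is finite. Then
\[
  D:=\{\vartheta_{k+m,\varphi}(k\odot x,m\odot y): k,m\in\NN,\ x,y\in X\}
\]
is countable and contains $\vartheta_{1,\varphi}(X)$. For $t\in\Theta\setminus D$ and samples of the
form $(k\odot x,m\odot y)$, implication \eqref{Z} follows from \eqref{T} alone, so \eqref{key} holds.
The steps (ii)$\Rightarrow$(iv)$\Rightarrow$(iii) treat each $t$ separately. Hence they give
$\vartheta_{1,\psi}\leq\vartheta_{1,\varphi}$, and they give \eqref{cross} whenever $t\notin D$ and
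$\vartheta_{1,\varphi}(x)<t<\vartheta_{1,\varphi}(y)$. It remains to choose $t$ outside $D$ in the step
(iii)$\Rightarrow$(i), which is possible because a nonempty open interval is uncountable.
\end{proof}

\medskip
We finish with the equality theorem \cite[Theorem 3.5]{BP}, also without the property $[Z_1]$ of
$\psi$.

\begin{Thm}\label{Thm_eq}
Suppose that $\psi\in\Psi[T](X,\Theta)$ and $\varphi\in\Psi[Z](X,\Theta)$ satisfy
$\vartheta_{1,\psi}=\vartheta_{1,\varphi}$, so that $\Theta_\psi=\Theta_\varphi$. The three assertions
below are equivalent.
\begin{enumerate}[(i)]
\item The two estimators agree on every sample.
\item They agree on every sample $(k\odot x,m\odot y)$ with $k,m\in\NN$ and $x,y\in X$.
\item Some function $p:\Theta_\varphi\to(0,\infty)$ satisfies $\psi(z,t)=p(t)\varphi(z,t)$ for
$z\in X$ and $t\in\Theta_\varphi$.
\end{enumerate}
\end{Thm}

\begin{proof}
By Theorem \ref{Thm_main} for $(\psi,\varphi)$ and Theorem \ref{Thm_mirror} for $(\varphi,\psi)$, each
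of (i) and (ii) is equivalent to the existence of $p,q:\Theta_\varphi\to\RR_+$ with
\[
  q(t)\varphi(z,t)\leq\psi(z,t)\leq p(t)\varphi(z,t),\qquad z\in X,\ t\in\Theta_\varphi.
\]
Assertion (iii) provides such functions with $q=p$. Conversely, suppose that they exist, and let
$t\in\Theta_\varphi=\Theta_\psi$. Since $\varphi(\cdot,t)$ takes values of both signs, $q(t)=p(t)$.
Since $\psi(\cdot,t)$ is not identically zero, $p(t)>0$. Thus (iii) holds.
\end{proof}

\section{Examples}\label{Sec_ex}

The first example shows that omitting $[Z_1]$ enlarges the scope of the comparison theorem. The second
shows that the remaining use of $[Z]$ cannot simply be dropped.

\begin{Ex}[Soft-thresholded mean]
Let $X:=\RR_+$, $\Theta:=\RR$, and, with $\sign(0)=0$,
\[
  \psi(x,t):=x-t-\sign(t),\qquad \varphi(x,t):=x-t.
\]
Write $\bar x$ for the arithmetic mean of $\bx\in X^n$. Then $\varphi$ has the property $[Z]$ with
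$\vartheta_{n,\varphi}(\bx)=\bar x$, and $\psi$ has the property $[T]$ with
$\vartheta_{n,\psi}(\bx)=\max(\bar x-1,0)$. Since $\psi(1,\vartheta_{1,\psi}(1))=\psi(1,0)=1$, the
property $[Z_1]$ fails, and the pair lies outside \cite[Theorem 3.1]{BP}. It is covered by
Theorem \ref{Thm_main}, whose assertion (iv) holds with $p=1$ on $\Theta_\varphi=(0,\infty)$.
\proofend
\end{Ex}

\begin{Ex}[Changing a value at a jump]
Let $X:=\{-2,2\}$, $\Theta:=\RR$ and $\psi(x,t):=x-t-\sign(t)$. Put $\varphi(x,t):=\psi(x,t)$ for
$t\ne0$, and $\varphi(x,0):=x-1$. Both functions are strictly decreasing in $t$ and tend to $\mp\infty$
as $t\to\pm\infty$, so both have the property $[T]$. Both have the property $[Z_1]$, since they vanish
at $(2,1)$ and $(-2,-1)$. Their estimators coincide, for otherwise some $\psi_\bx$ and $\varphi_\bx$
would have opposite signs on a whole interval. Nevertheless,
$\vartheta_{1,\varphi}(-2)<0<\vartheta_{1,\varphi}(2)$ and
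\[
  \psi(-2,0)\varphi(2,0)=-2>-6=\psi(2,0)\varphi(-2,0).
\]
Hence (i) does not imply (iii) in Theorem \ref{Thm_main} if both functions are only assumed to have
the properties $[T]$ and $[Z_1]$.
\proofend
\end{Ex}

\addcontentsline{toc}{section}{References}

\begin{thebibliography}{99}

\bibitem{BP_exist}
M.~Barczy and Zs.~P\'ales.
\newblock Existence and uniqueness of weighted generalized $\psi$-estimators.
\newblock arXiv 2211.06026, 2022.

\bibitem{BP}
M.~Barczy and Zs.~P\'ales.
\newblock Comparison and equality of generalized $\psi$-estimators.
\newblock arXiv 2309.04773, 2023.

\bibitem{BP_basic}
M.~Barczy and Zs.~P\'ales.
\newblock Basic properties of generalized $\psi$-estimators.
\newblock arXiv 2401.16127, 2024.

\bibitem{BP_det}
M.~Barczy and Zs.~P\'ales.
\newblock Determining classes for generalized $\psi$-estimators.
\newblock {\em Statistics}, 59(6), 2025. arXiv 2402.10817.

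\bibitem{Dar}
Z.~Dar\'oczy.
\newblock A general inequality for means.
\newblock {\em Aequationes Math.}, 7(1):16--21, 1971.

\bibitem{DarPal}
Z.~Dar\'oczy and Zs.~P\'ales.
\newblock On comparison of mean values.
\newblock {\em Publ. Math. Debrecen}, 29(1-2):107--115, 1982.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\newblock {\em Inequalities}.
\newblock Cambridge University Press, Cambridge, 1934.

\bibitem{Hub64}
P.~J. Huber.
\newblock Robust estimation of a location parameter.
\newblock {\em Ann. Math. Statist.}, 35:73--101, 1964.

\bibitem{Hub67}
P.~J. Huber.
\newblock The behavior of maximum likelihood estimates under nonstandard conditions.
\newblock In {\em Proc. Fifth Berkeley Sympos. Math. Statist. and Probability, Vol.~I},
pages 221--233. Univ. California Press, Berkeley, 1967.

\bibitem{Pal}
Zs.~P\'ales.
\newblock General inequalities for quasideviation means.
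\newblock {\em Aequationes Math.}, 36(1):32--56, 1988.

\bibitem{PalPas}
Zs.~P\'ales and P.~Pasteczka.
\newblock Equality and comparison of generalized quasiarithmetic means.
\newblock arXiv 2412.07315, 2024.

\bibitem{QuaStr}
J.~K.-H. Quah and B.~Strulovici.
\newblock Aggregating the single crossing property.
\newblock {\em Econometrica}, 80(5):2333--2348, 2012.

\bibitem{Vaa}
A.~W. van~der Vaart.
\newblock {\em Asymptotic Statistics}.
\newblock Cambridge University Press, Cambridge, 1998.

\end{thebibliography}

\end{document}
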